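# Local conjugate gradient rates for the Dai–Yuan method with small constant stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fletcher–Reeves, Polak–Ribière–Polyak and shortest residual methods become arbitrarily slow as a constant stepsize $\eta$ tends to zero. We show that, near a nondegenerate minimizer of a $C^2$ function, the Dai–Yuan method does not. Let the Hessian there have eigenvalues in $[\mu,L]$, and put $\kappa=L/\mu$. If $\eta\le c/(NL)$ and the starting point lies in a neighbourhood that depends on $N$ but not on $\eta$, then $2N$ iterations reduce the error by a factor $O(e^{-cN/\sqrt\kappa})$. Under stronger, dimension-free smallness conditions, they satisfy the minimax bound of $N$ linear conjugate gradient steps on a slightly enlarged spectrum, up to a polynomial factor. The method can fail from distant starting points. A restarted and truncated version has gradients tending to zero for every function that is bounded below and has an $L$-Lipschitz gradient, with a complexity bound independent of $\eta\in(0,1/(2L)]$. For small $\eta$ it retains the local rates. Exact gradients and exact arithmetic are assumed.

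**Keywords:** unconstrained optimization; nonconvex; Dai–Yuan method; constant stepsize; rate of convergence; Lanczos recurrence

**AMS Classifications:** 65K05; 90C30; 65F10

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

and with methods that evaluate one gradient $g_k=\nabla f(x_k)$ per iteration and no function values. Conjugate gradient iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2) \tag{2}$$

are of this kind when the line search is replaced by

$$\alpha_k\equiv\eta>0. \tag{3}$$

Dai [3] analysed (2)–(3) for functions that are bounded below and have an $L$-Lipschitz gradient. He proved convergence of the Polak–Ribière–Polyak (PRP) method for $\eta\le1/(4L)$, and of two methods of shortest residuals for $\eta<2/L$. He also pointed out a difficulty. Since $L$ is rarely known, one would like to take $\eta$ small, but all seven methods that he tested became slow for small $\eta$.

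For those methods the slowdown cannot be avoided. With $\xi_k=\|d_k\|/\|g_k\|$, the steepest descent, Fletcher–Reeves (FR), PRP and shortest residual directions all satisfy

$$\xi_{k+1}\le1+\xi_k+\eta L\xi_k^2,\qquad \|g_{k+1}\|\ge(1-\eta L\xi_k)\|g_k\|.$$

Hence $\xi_k\le2k-1$ and $\|g_{k+1}\|\ge\frac34\|g_1\|$ for all $k\le1/(2\sqrt{\eta L})$, whatever the function.

This raises the question of whether any classical formula keeps the efficiency of the linear conjugate gradient method [7] when the stepsize is a small constant. We show that, locally, the formula of Dai and Yuan (DY) [4],

$$\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^{\rm T}y_{k-1}},\qquad y_{k-1}=g_k-g_{k-1}, \tag{4}$$

does so at the cost of a factor two in the iteration count. A short step makes the denominator of (4) small. The resulting large parameter produces a long step, which is almost an exact line search, and the next step is short again. Our task is to prove that this pattern persists on nonquadratic functions, with errors that do not grow exponentially.

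Several earlier results are related. Sun and Zhang [14] replace the line search by a formula for a variable stepsize. Møller [10] computes the stepsize from a finite difference of gradients, a device that (2)–(4) turns out to reproduce by itself. The methods in [5,8] recover conjugate gradient behaviour on quadratics with variable stepsizes and function values. With a constant stepsize, Polyak's heavy ball method [13] is locally accelerated when its parameters are tuned to $\mu$ and $L$. Closest to our setting, Wang and Ye [16] bound the FR method with (3) on quadratics by the conjugate gradient rate times a factor involving the conditioning of the computed gradients, which is not controlled a priori.

Section 2 proves a local rate of order $1-1/\sqrt\kappa$ over $2N$ iterations, uniformly for $\eta\le c/(NL)$. Section 3 contains the main result, a local bound that adapts to the whole spectrum of the Hessian when $\eta$ is smaller still. Section 4 gives a counter-example to global convergence and a globally convergent modification. An example and a discussion follow.

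## 2. Local convergence of the DY method with constant stepsizes

If some $g_k$ vanishes, the method stops and we set all later iterates equal to $x_k$. The letter $c$ denotes a sufficiently small positive absolute constant. The constants in $O(\cdot)$ are absolute in Sections 2 and 3.

**ASSUMPTION 2.1** *The symmetric matrix $A$ has eigenvalues in $[\mu,L]$, where $0<\mu\le L/2$. On the ball $\mathcal B=\{x:\|x-x_1\|\le5\|g_1\|/\mu\}$, the function $f$ is twice continuously differentiable and $\|\nabla^2f(x)-A\|\le\omega$.*

A strictly convex quadratic satisfies this with $\omega=0$. If $f$ is $C^2$ near a minimizer $x^*$ and $A=\nabla^2f(x^*)$ is positive definite, it holds with $\omega\to0$ as $x_1\to x^*$. Given an integer $N\ge1$, we put

$$\kappa=L/\mu,\qquad \varepsilon=\eta L+N\kappa^2\omega/L. \tag{5}$$

We first normalize the directions, using the descent identity of [4].

**LEMMA 2.2** *Consider (2)–(4). Suppose that $g_1,\dots,g_k\ne0$ and that $d_i^{\rm T}y_i>0$ for $i<k$. Then $m_k=-g_k^{\rm T}d_k>0$. Put $p_k=-d_k/m_k$ and $\theta_k=d_k^{\rm T}y_k/m_k$, with $p_0=0$ and $\theta_0=1$. Then*

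$$p_k=p_{k-1}+\frac{\theta_{k-1}}{\|g_k\|^2}g_k,\qquad x_{k+1}=x_k-s_kp_k,\qquad s_k=\frac{\eta\|g_k\|^2}{\theta_{k-1}}, \tag{6}$$

$$g_k^{\rm T}p_k=1,\qquad g_{k+1}^{\rm T}p_k=1-\theta_k. \tag{7}$$

*If $f$ is $C^2$ along $[x_k,x_{k+1}]$ and $A_k$ is the mean Hessian on this segment, then*

$$g_{k+1}=g_k-s_kA_kp_k,\qquad \theta_k=s_kp_k^{\rm T}A_kp_k. \tag{8}$$

*Proof* We have $m_1=\|g_1\|^2$. For $k\ge2$ and any choice of $\beta_k$,

$$m_k=\|g_k\|^2-\beta_kd_{k-1}^{\rm T}y_{k-1}+\beta_km_{k-1}. \tag{9}$$

With (4), this gives $m_k=\beta_km_{k-1}=\|g_k\|^2/\theta_{k-1}>0$. Dividing the recurrence for $d_k$ by $-m_k$ gives (6). The other relations follow from the definitions. ∎

By (7), $\theta_k=1$ corresponds to an exact line search. We follow the quantities

$$P_k=p_k^{\rm T}Ap_k,\qquad J_k=\|g_k\|^2P_k,\qquad W_k=g_k^{\rm T}Ap_k,\qquad K_k=J_k-W_k,$$

$$F_k=g_k^{\rm T}A^{-1}g_k,\qquad Y_k=F_k\|p_k\|^2,\qquad X_k=g_k^{\rm T}A^{-1}p_k,\qquad Z_k=Y_k-X_k.$$

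Since $p_1=g_1/\|g_1\|^2$, we have $K_1=Z_1=0$.

Replacing $(f,\eta)$ by $(f/L,\eta L)$ does not change the iterates, so we may take $L=1$. Then (7) and the Cauchy–Schwarz inequality give

$$J_k\ge1/\kappa,\qquad W_k^2\le J_k,\qquad X_k^2\le\kappa Y_k. \tag{10}$$

**LEMMA 2.3** *Suppose that Assumption 2.1 holds with $L=1$ and that $N\varepsilon\le c$. For every $k\le2N+2$ with $g_k\ne0$, the $k$th step of (2)–(4) is well defined, $x_{k+1}\in\mathcal B$, $\theta_k>0$, and*

$$f(x_{k+1})\le f(x_k)-\eta\|g_k\|^2/8, \tag{11}$$

$$\theta_k=O(\eta J_k)\quad(k\text{ odd}),\qquad \theta_k=1+O(\varepsilon)\quad(k\text{ even}), \tag{12}$$

$$J_k\le2,\qquad Y_k\le2\kappa,\qquad K_k-K_{k-1}=O(\varepsilon)\quad(K_0=0). \tag{13}$$

*Proof* We use induction on $k$ with a hypothesis that contains no unspecified constants. Assume that, for all $i<k$, we have $x_{i+1}\in\mathcal B$, inequality (11), $J_i\le2$ and $0<\theta_i\le2$, and that $\theta_i\ge1/2$ for even $i$. Put

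$$\hat\theta_i=s_iP_i=\eta J_i/\theta_{i-1}\qquad(i\le k).$$

Fix $i<k$. We have $\|Ap_i\|^2\le P_i$, $\|p_i\|^2\le\kappa P_i$ and $\|A_i-A\|\le\omega$. Hence (8) gives

$$\theta_i=\hat\theta_i(1+O(\omega\kappa)),\qquad g_{i+1}=g_i-\frac{\theta_i}{P_i}\Big(Ap_i+O\big(\omega\kappa\sqrt{P_i}\big)\Big). \tag{14}$$

Multiplying the vectors $g$ by a positive number and dividing the vectors $p$ by it preserves the recurrences for $g$ in (14) and for $p$ in (6). It also preserves $J,W,X,Y$. We may therefore compute with $P_i=1$, in which case $\|g_i\|,\|g_{i+1}\|\le4$.

Write $\theta=\theta_i$, $\rho=g_{i+1}^{\rm T}Ag_{i+1}/\|g_{i+1}\|^2$ and $\sigma=\|Ap_i\|^2/P_i$, so that $\rho,\sigma\in(0,1]$. From (14),

$$g_{i+1}^{\rm T}Ap_i=W_i-\theta\sigma+O(\omega\kappa),\qquad \|g_{i+1}\|^2P_i=J_i-2\theta W_i+\theta^2\sigma+O(\omega\kappa). \tag{15}$$

From (6), $W_{i+1}=g_{i+1}^{\rm T}Ap_i+\theta\rho$ and $J_{i+1}=\|g_{i+1}\|^2P_i+2\theta g_{i+1}^{\rm T}Ap_i+\theta^2\rho$. Thus

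$$W_{i+1}-W_i=\theta(\rho-\sigma)+O(\omega\kappa),\qquad J_{i+1}-J_i=\theta^2(\rho-\sigma)+O(\omega\kappa). \tag{16}$$

In particular, $J_k\le7$. Similarly, (6), (7) and (14) yield

$$F_i-F_{i+1}=\frac{\theta\,(2-\theta+O(\omega\kappa^2))}{P_i},\qquad \|p_{i+1}\|^2-\|p_i\|^2=\frac{\theta(2-\theta)}{\|g_{i+1}\|^2}. \tag{17}$$

The number $\chi=F_{i+1}/\|g_{i+1}\|^2-\|p_i\|^2/P_i$ lies in $[-\kappa,\kappa]$, and the same relations give

$$X_{i+1}-X_i=\theta\chi+O(\omega\kappa^3),\qquad Y_{i+1}-Y_i=\theta(2-\theta)\chi+O(\omega\kappa^3). \tag{18}$$

We now use the fact that the stepsize is constant. By (10) and (14), $\eta/\theta_i\le2\theta_{i-1}/J_i\le4\kappa$. Hence (16) implies

$$\hat\theta_{i+1}=\frac{\eta J_{i+1}}{\theta_i}=\theta_{i-1}+\eta(W_{i+1}-W_i)+O(\omega\kappa^2).$$

It follows that $\hat\theta_i+\theta_{i-1}-\eta W_i$ changes by $O(\omega\kappa^2)$ at each step. Its value at $i=1$ is one, so

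$$\hat\theta_i+\theta_{i-1}=1+\eta W_i+O(N\omega\kappa^2)=1+O(\varepsilon)\qquad(i\le k). \tag{19}$$

For odd $i\le k$, the bound $\theta_{i-1}\ge1/2$ gives $\hat\theta_i\le2\eta J_i$. For even $i\le k$, relation (19) then gives $\hat\theta_i=1+O(\varepsilon)$. Thus $\theta_i(1-\theta_i)=O(\varepsilon)$ for all $i<k$. Subtracting the two relations in (16), and the two in (18), we get

$$K_{i+1}-K_i=O(\varepsilon),\qquad Z_{i+1}-Z_i=O(\kappa\varepsilon).$$

By (10), $J_k\le\sqrt{J_k}+O(N\varepsilon)$ and $Y_k\le\sqrt{\kappa Y_k}+O(\kappa N\varepsilon)$. This proves (13) when $c$ is small.

It remains to take the $k$th step. Since $\hat\theta_k\le1+O(\varepsilon)$, we have $s_kp_k^{\rm T}\nabla^2f(x)p_k\le3/2$ on $\mathcal B$. Therefore

$$f(x_k-ts_kp_k)\le f(x_k)-ts_k/4$$

for $t\in[0,1]$, as long as the segment stays in $\mathcal B$. On this ball $f$ is strongly convex with modulus $\mu/2$, so $f(x)\le f(x_1)$ forces $\|x-x_1\|\le4\|g_1\|/\mu$. The segment therefore cannot reach the boundary. Now (11) follows from $s_k\ge\eta\|g_k\|^2/2$, and (14) holds for $i=k$. This gives (12) and restores the induction hypothesis. ∎

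**THEOREM 2.4** *There is an absolute constant $c>0$ with the following property. If Assumption 2.1 holds and $N\varepsilon\le c$, then the DY method (2)–(4) satisfies*

$$g_{2N+1}^{\rm T}A^{-1}g_{2N+1}\le2\Big(1+\frac1{2\sqrt\kappa}\Big)^{-N}g_1^{\rm T}A^{-1}g_1. \tag{20}$$

*Proof* Take $L=1$ and assume $g_{2N+1}\ne0$. Put $V_k=\|p_k\|^2+\kappa/F_1$. By (17), $F_k$ decreases and $V_k$ increases. By (13), $F_kV_k\le3\kappa$.

For even $k\le2N$, relations (12), (13) and (15) give

$$\|g_{k+1}\|^2P_k\le2K_k-J_k+1+O(\varepsilon)\le1+O(N\varepsilon).$$

Hence, by (17),

$$\Big(\frac{F_k}{F_{k+1}}-1\Big)\Big(\frac{V_{k+1}}{V_k}-1\Big)=\frac{1+O(\varepsilon)}{\|g_{k+1}\|^2P_k\,F_{k+1}V_k}\ge\frac1{4\kappa}.$$

Since $(1+a)(1+b)\ge(1+\sqrt{ab})^2$ for $a,b\ge0$, multiplying over the iterations gives

$$\Big(1+\frac1{2\sqrt\kappa}\Big)^{2N}\le\frac{F_1}{F_{2N+1}}\cdot\frac{V_{2N+1}}{V_1}\le3\Big(\frac{F_1}{F_{2N+1}}\Big)^2,$$

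which implies (20). ∎

For a quadratic, $F_k=2(f(x_k)-\min f)$. A relative accuracy $\tau$ is reached with $N=\lceil3\sqrt\kappa\log(2/\tau)\rceil$, which is the optimal order for first-order methods in high dimension [12]. Near a nondegenerate minimizer, the same count applies to $F_k$ for every $\eta\le c/(2NL)$, in a neighbourhood that does not depend on $\eta$.

Theorem 2.4 concerns finitely many iterations. The next result treats the whole sequence and allows larger stepsizes.

**THEOREM 2.5** *Suppose that $\nabla f(x^*)=0$ and that, on a ball $U$ centred at $x^*$, the Hessian is Lipschitz continuous with eigenvalues in $[\mu,L]$, $\mu>0$. Let $0<\eta<2/L$. If $x_1$ is close enough to $x^*$, depending on $f$ and $\eta$, then (2)–(4) is well defined and $x_k\to x^*$ R-linearly.*

*Proof* Here $C$ denotes constants depending only on $f$ and $\eta$. On $U$, the quantities $\|x-x^*\|$, $\|\nabla f(x)\|$ and $(f(x)-f(x^*))^{1/2}$ are comparable. Choose $\bar\nu>0$ such that $\bar\theta=(1+\bar\nu)/(1-\eta L/4)<2$. Assume that, for $i<k$,

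$$x_{i+1}\in U,\qquad 0<\theta_i\le\bar\theta,\qquad f(x_{i+1})\le f(x_i)-\eta(2-\bar\theta)\|g_i\|^2/8. \tag{21}$$

Then $\|g_j\|\le Cq^{j-i}\|g_i\|$ for $i\le j\le k$, with a fixed $q<1$. The identity $\theta_i\theta_{i-1}=\eta\|g_i\|^2p_i^{\rm T}A_ip_i$ gives $\theta_i\ge\eta\mu/2$ and $\|p_i\|\le C/\|g_i\|$ for $i<k$. By (6), $s_i\|p_i\|\le C\|g_i\|$ for $i\le k$. Thus $x_{k+1}\in U$ if $\|g_1\|$ is small, and then $\theta_k>0$.

Put $t_i=\eta/s_i$ and $\nu_i=g_{i+1}^{\rm T}p_{i-1}$, so that $\nu_1=0$. By (6)–(8),

$$1-\theta_i-\nu_i=t_ig_{i+1}^{\rm T}g_i=\theta_{i-1}-\eta g_i^{\rm T}A_ip_i. \tag{22}$$

For $i\ge2$ we also have

$$s_ip_i^{\rm T}A_{i-1}p_{i-1}=\frac{t_{i-1}}{t_i}p_i^{\rm T}(g_{i-1}-g_i)=t_{i-1}g_i^{\rm T}g_{i-1}=1-\theta_{i-1}-\nu_{i-1}.$$

Since $\nu_i=1-\theta_{i-1}-s_ip_i^{\rm T}A_ip_{i-1}$, it follows that

$$|\nu_i-\nu_{i-1}|=|s_ip_i^{\rm T}(A_i-A_{i-1})p_{i-1}|\le C\|g_{i-1}\|.$$

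Hence $|\nu_k|\le C\|g_1\|\le\bar\nu$. Write $J=\|g_k\|^2p_k^{\rm T}A_kp_k$ and multiply (22), with $i=k$, by $\theta_k$. This gives

$$\theta_k(\theta_k-1+\nu_k)\le\eta\big(\theta_k\sqrt{LJ}-J\big)\le\eta L\theta_k^2/4,$$

so $\theta_k\le\bar\theta$. Finally, Taylor's formula gives

$$f(x_{k+1})-f(x_k)\le-s_k\big(1-\theta_k(1+C\|g_1\|)/2\big).$$

As $s_k\ge\eta\|g_k\|^2/2$, relation (21) holds for $i=k$ when $\|g_1\|$ is small. The theorem follows by induction. ∎

## 3. A bound that adapts to the spectrum

The linear conjugate gradient method benefits from clusters and gaps in the spectrum, which a bound in terms of $\kappa$ cannot show. Let $\Lambda$ be the set of distinct eigenvalues of $A$, and let $\ell$ be their number. For $0<\delta\le\mu/2$, define

$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,\Lambda)\le\delta\},\qquad E_N(\delta)=\min_{\deg\pi\le N,\ \pi(0)=1}\ \max_{z\in\Omega}|\pi(z)|.$$

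**THEOREM 3.1** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 2.1 holds, that $0<\delta\le\mu/2$, and that*

$$\varepsilon\le cN^{-4}(\delta/L)^5. \tag{23}$$

*Then the DY method (2)–(4) satisfies*

$$\|g_{2N+1}\|\le16\min\{\ell\kappa,\ L/\delta\}\,E_N(\delta)\,\|g_1\|. \tag{24}$$

We first show that the gradients with odd indices obey a perturbed Lanczos recurrence. The principle that such recurrences behave like exact ones on an enlarged spectrum is due to Greenbaum [6]; see Chen [1] for a recent proof. We give a direct argument for the form needed here. The function $D_j$ below is modelled on Green's function identities for Jacobi matrices [15] and on the generating function for the integrals of the Neumann system [11].

Throughout the proof, (23) holds, $L=1$ and $g_{2N+1}\ne0$. Lemma 2.3 then applies. Put

$$r_j=g_{2j+1},\quad q_j=p_{2j+1},\quad Q_j=P_{2j+1},\quad u_j=r_j/\|r_j\|,$$

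$$a_j=Q_j\|r_j\|\|r_{j+1}\|,\quad b_j=(Q_j+Q_{j-1})\|r_j\|^2,\quad \gamma_j=a_ju_j^{\rm T}u_{j+1}.$$

These quantities are zero for $j=-1$. If $r_{N+1}=0$, let $u_{N+1}$ be any unit vector.

**LEMMA 3.2** *For $0\le j\le N$, we have $a_j\le5$ and*

$$Q_j(r_j-r_{j+1})=Aq_j+O\big(\varepsilon\sqrt{Q_j}\big), \tag{25}$$

$$Au_j=b_ju_j-a_ju_{j+1}-a_{j-1}u_{j-1}+O(\varepsilon),\qquad \gamma_j-\gamma_{j-1}=O(\varepsilon). \tag{26}$$

*Proof* Let $k=2j+1$, and rescale as in Lemma 2.3 so that $Q_j=1$. Then $\|r_j\|^2=J_k\le2$ and $\|Aq_j\|\le1$. By (12) and (14), $g_{k+1}=r_j+O(\eta\|r_j\|^2)$. By (6), $p_{k+1}=q_j+O(\eta)$, and so $P_{k+1}=1+O(\eta)$.

The next step has $\theta_{k+1}=1+O(\varepsilon)$. Hence $r_{j+1}=r_j-Aq_j+O(\varepsilon)$ and $\|r_{j+1}\|\le3$. This proves (25) and the bound $a_j\le5$. Using (6) once more and undoing the scaling, we obtain, for $j<N$,

$$Q_j\|r_{j+1}\|^2\le9,\qquad u_{j+1}=\|r_{j+1}\|(q_{j+1}-q_j)+O(\varepsilon).$$

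Also $u_0=\|r_0\|q_0$. Multiplying these expressions for the vectors $u_j$ by $A$ and inserting (25) gives the first part of (26). Finally, (25) gives $\gamma_j=K_{2j+1}+O(\varepsilon)$, so the second part follows from (13). ∎

**LEMMA 3.3** *There is a function $\psi$, analytic on $\mathcal D=\{z:\operatorname{dist}(z,\Lambda)>\delta/2\}$, such that*

(i) *$z^{N+1}\psi(z)$ is bounded at infinity;*

(ii) *$|\psi(0)|\ge\|r_N\|/(2\|r_0\|)$;*

(iii) *$|\psi(z)|\le4/\delta$ on $\partial\Omega$.*

*Proof* On $\mathcal D$, the resolvent $R=(A-zI)^{-1}$ satisfies $R^{\rm T}=R$ and $\|R\|\le2/\delta$. Put

$$G_j=u_j^{\rm T}Ru_j,\qquad H_j=a_ju_j^{\rm T}Ru_{j+1},\qquad D_j=H_j^2+H_j-a_j^2G_jG_{j+1}.$$

By (26),

$$u_j=(b_j-z)Ru_j-R(a_ju_{j+1}+a_{j-1}u_{j-1})+O(\varepsilon/\delta).$$

Multiplying by $u_j^{\rm T}$ and by $(a_ju_{j+1}-a_{j-1}u_{j-1})^{\rm T}$, we obtain

$$(b_j-z)G_j=1+H_j+H_{j-1}+O(\varepsilon/\delta), \tag{27}$$

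$$(b_j-z)(H_j-H_{j-1})=a_j^2G_{j+1}-a_{j-1}^2G_{j-1}+O(\varepsilon/\delta). \tag{28}$$

Multiply (27) by $H_j-H_{j-1}$ and (28) by $G_j$, and subtract. The result is $D_j-D_{j-1}=O(\varepsilon/\delta^2)$. Since $D_{-1}=0$,

$$D_j=O(\zeta)\quad(0\le j\le N),\qquad \zeta:=N\varepsilon/\delta^2\le c(\delta/N)^3. \tag{29}$$

Thus $v_j=(\sqrt{1+4D_j}-1)/2$ is analytic and $O(\zeta)$ on $\mathcal D$. The functions $h_j^-=H_j-v_j$ and $h_j^+=1+H_j+v_j$ satisfy

$$h_j^-h_j^+=a_j^2G_jG_{j+1}. \tag{30}$$

Define

$$\psi_j=G_0\prod_{i=0}^{j-1}\frac{a_iG_{i+1}}{h_i^+},\qquad \psi=\psi_N. \tag{31}$$

At infinity, $zG_j\to-1$ and $h_j^+\to1$. This proves (i), and shows that $\psi$ is meromorphic on the connected set $\mathcal D$.

*Analyticity.* Suppose that $h_j^+(z_0)=0$ for some $j<N$. Then $H_j(z_0)$ and $h_j^-(z_0)$ are both $-1+O(\zeta)$. By (30), $h_j^+$ and $G_jG_{j+1}$ vanish to the same order at $z_0$. If $h_{j-1}^+(z_0)=0$ as well, the right-hand side of (27) is $-1+O(\zeta)$, so $G_j(z_0)\ne0$. Hence no vanishing factor $G_j$ is needed to cancel two different denominators in (31), and $\psi$ has no pole.

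*Proof of (ii).* By (7) and (25), $1+H_j(0)=Q_j\|r_j\|^2G_j(0)+O(\kappa\varepsilon)$. The main term equals $(q_j^{\rm T}Aq_j)(r_j^{\rm T}A^{-1}r_j)\ge1$, and $\kappa\varepsilon\le\zeta$. Therefore $h_j^+(0)=Q_j\|r_j\|^2G_j(0)(1+O(\zeta))$. The product (31) telescopes to

$$\psi(0)=\frac{\|r_N\|}{\|r_0\|}\,G_N(0)\,(1+O(N\zeta)).$$

Since $G_N(0)\ge1$, (ii) follows.

*Proof of (iii).* Fix $z_0\in\partial\Omega$ and let $|z-z_0|\le\delta/3$. As $\psi(\bar z)=\overline{\psi(z)}$, it suffices to estimate $\psi(z)$ for $y=\operatorname{Im}z>0$. We have

$$\operatorname{Im}G_j=y\|Ru_j\|^2\ge y/4.$$

Put $w_j=h_{j-1}^+/G_j$ and $\phi_j=h_j^-/G_j$, where $h_{-1}^+=1$. By (27), $w_j+\phi_j=b_j-z+O(\zeta/y)$. By (30) and (31), $\psi_0=1/w_0$ and

$$\phi_{j-1}=a_{j-1}^2/w_j,\qquad \psi_j=a_{j-1}\psi_{j-1}/w_j\qquad(1\le j\le N).$$

Consequently

$$|\psi_{j-1}|^2\operatorname{Im}\phi_{j-1}=-|\psi_j|^2\operatorname{Im}w_j=|\psi_j|^2\big(y+\operatorname{Im}\phi_j+O(\zeta/y)\big).$$

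For $j=0$, the same holds with $\operatorname{Im}G_0$ on the left. Summation gives

$$\operatorname{Im}G_0=\sum_{j=0}^N|\psi_j|^2\big(y+O(\zeta/y)\big)+|\psi|^2\operatorname{Im}\phi_N. \tag{32}$$

To bound the last term, let $e=a_Nu_{N+1}-(H_N/G_N)u_N$. Then $u_N^{\rm T}R\,e=0$, so

$$\bar e^{\rm T}R\,e=a_N^2G_{N+1}-H_N^2/G_N=(H_N-D_N)/G_N=\phi_N+O(\zeta/y).$$

The imaginary part of the left-hand side is $y\|R\,e\|^2\ge0$. Let $y_0$ be a sufficiently large absolute multiple of $\sqrt\zeta$. By (29), $y_0\le\delta$ when $c$ is small. For $y\ge y_0$, relation (32) gives

$$|\psi(z)|^2\le2\operatorname{Im}G_0/y\le8/\delta^2. \tag{33}$$

For $0<y<y_0$ a crude estimate suffices. If $|H_j|\le1/2$, then $|h_j^+|\ge1/4$, and the corresponding factor in (31) has modulus at most $40/\delta$. Otherwise $|h_j^-|\le2|H_j|\le4a_j/\delta$, and by (30) the factor has modulus $|h_j^-|/(a_j|G_j|)\le16/(\delta y)$. Thus

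$$|\psi(z)|\le(2/\delta)(40/y^2)^N. \tag{34}$$

The function $\log|\psi|$ is subharmonic. Averaging over the disc $|z-z_0|\le\delta/3$ and using (33) and (34), we get

$$\log\frac{\delta|\psi(z_0)|}{3}\le O\Big(\frac N\delta\Big)\int_0^{y_0}\log\frac{40}{y^2}\,{\rm d}y=O\Big(\frac{Ny_0^{2/3}}\delta\Big)=O(c^{1/3}).$$

This proves (iii) when $c$ is small. ∎

*Proof of Theorem 3.1* Let the polynomial $\pi$ attain $E_N(\delta)$. By Lemma 3.3, the product $\pi(z)\psi(z)$ is analytic on $\mathcal D$ and vanishes at infinity. The maximum principle outside $\Omega$ gives $|\psi(0)|\le4E_N(\delta)/\delta$.

Moreover, $\partial\Omega$ is contained in $\ell$ circles of radius $\delta$, on which $|z|\ge\mu/2$. Cauchy's formula for the exterior of $\Omega$ therefore gives

$$|\psi(0)|\le\ell\delta\cdot\frac4\delta\cdot\frac2\mu\,E_N(\delta)=8\ell\kappa E_N(\delta).$$

Together with Lemma 3.3(ii), these bounds prove (24). ∎

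Two choices of the polynomial recover the classical rate and an approximate form of finite termination.

**COROLLARY 3.4** *Suppose that Assumption 2.1 holds, and consider (2)–(4).*

(i) *If $\varepsilon\le cN^{-14}\kappa^{-5}$, then*

$$\|g_{2N+1}\|\le150\,\kappa N^2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\|g_1\|.$$

(ii) *If $N\ge\ell$, there are $C,\varepsilon_0>0$, depending only on $A,\mu,L,N$, such that $\|g_{2N+1}\|\le C\varepsilon^{1/5}\|g_1\|$ whenever $\varepsilon\le\varepsilon_0$.*

*Proof* (i) Take $\delta=\mu/(2N^2)$ and $\pi(z)=T_N(w(z))/T_N(w(0))$, where $T_N$ is the Chebyshev polynomial and $w(z)=(L+\mu-2z)/(L-\mu)$. On $\Omega$ we have $|w-1|+|w+1|\le2+2/N^2$. Hence $|\operatorname{Im}\arccos w|\le\sqrt2/N$ and $|T_N(w)|\le\cosh\sqrt2<2.2$. Now use (24) and $T_N(w(0))\ge\frac12\big((\sqrt\kappa+1)/(\sqrt\kappa-1)\big)^N$.

(ii) The polynomial $\prod_{\lambda\in\Lambda}(1-z/\lambda)$ shows that $E_N(\delta)$ is at most a constant times $\delta$. Choose $\delta$ to give equality in (23), and use (24) with the factor $\ell\kappa$. ∎

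## 4. Global convergence of a truncated DY method

The preceding theorems cannot be made global for the unmodified method. Let $n=1$ and

$$f'(x)=6x\quad(|x|\le1),\qquad f'(x)=x+5\operatorname{sign}x\quad(|x|\ge1).$$

This function is strongly convex, with $L=6$. Take $x_1=5$ and any $\eta\in(0,2/L)$. By (6) and (7), $x_{k+1}=x_k-\eta g_k/\theta_{k-1}$ and $\theta_k=1-g_{k+1}/g_k$.

Suppose that $x_k\ge5$ and $\theta_{k-1}\ge1$, as is the case for $k=1$. Then $x_{k+1}+5=(1-\eta/\theta_{k-1})g_k>20/3$, so $x_{k+1}>1$ and $\theta_k=\eta/\theta_{k-1}$. It follows that $x_{k+2}=x_{k+1}-\theta_{k-1}g_{k+1}\le-5$ and $\theta_{k+1}>1$. By symmetry the argument repeats, and $|g_k|>6$ for all $k$.

The failure can be removed by changing only $\beta_k$. Fix $N\ge1$ and $\Delta>0$, and put $\Delta_k=\Delta/(\sqrt k\log(k+1))$. Divide the iterations into cycles. The first iteration of a cycle uses $d_k=-g_k$. The others use

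$$\beta_k=\min\Big\{\beta_k^{\rm DY},\ \frac{\Delta_k}{\eta\|d_{k-1}\|}\Big\}, \tag{35}$$

where $\beta_k^{\rm DY}$ is read as $+\infty$ if $d_{k-1}^{\rm T}y_{k-1}\le0$. Such an iteration is *truncated* if $\beta_k<\beta_k^{\rm DY}$. A cycle ends after a truncated iteration or after $2N$ iterations.

**THEOREM 4.1** *Suppose that $f$ is bounded below and that $\nabla f$ is $L$-Lipschitz on $R^n$. Consider the above method with a constant stepsize $\eta\in(0,1/(2L)]$, and put*

$$\Gamma=2\big(f(x_1)-\inf f\big)+L\sum_{k\ge1}\Delta_k^2<\infty.$$

(i) *We have $\lim_{k\to\infty}\|g_k\|=0$, and for every integer $M\ge1$,*

$$\min_{k\le2NM}\|g_k\|\le\max\Big\{2\sqrt{\frac{L\Gamma}M},\ \frac{\Gamma}{M\Delta_{2NM}}\Big\}. \tag{36}$$

(ii) *Suppose also that $\eta\le c/(NL)$, and that $f$ is $C^2$ near a cluster point $x^*$ at which $A=\nabla^2f(x^*)$ has eigenvalues in $[\mu,L]$, $0<\mu\le L/2$. Then $x_k\to x^*$ and only finitely many iterations are truncated. If $N\ge4\sqrt\kappa$, then*

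$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\Big(1+\frac1{2\sqrt\kappa}\Big)^{-1/8}. \tag{37}$$

*If $N\ge\ell$, there are $C,\eta_0>0$, depending only on $A,\mu,L,N$, such that for $\eta\le\eta_0$,*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le C\eta^{1/(10N)}. \tag{38}$$

*Proof* We may assume that no gradient vanishes.

(i) The rule (35) ensures that $\beta_kd_{k-1}^{\rm T}y_{k-1}\le\|g_k\|^2$. By (9), $m_k\ge\beta_km_{k-1}$ within each cycle, so every $m_k$ is positive. As in [3], we square the relation $d_k+g_k=\beta_kd_{k-1}$, which here gives

$$\eta^2(\|d_k\|^2+\|g_k\|^2)\le2\eta^2m_k+\Delta_k^2. \tag{39}$$

Therefore

$$f(x_{k+1})-f(x_k)\le-\eta m_k+\tfrac12L\eta^2\|d_k\|^2\le-\tfrac12\eta m_k+\tfrac12L\Delta_k^2,$$

and $\sum_k\eta m_k\le\Gamma$. By (39), both $g_k$ and $x_{k+1}-x_k$ tend to zero.

If a cycle begins at iteration $k$, then $\|g_{k+1}\|\ge\|g_k\|/2$ and $d_k^{\rm T}y_k\le\eta L\|g_k\|^2$. Hence $\beta_{k+1}^{\rm DY}\ge1/(4\eta L)$, and

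$$\eta m_{k+1}\ge\eta\beta_{k+1}\|g_k\|^2\ge\min\big\{\|g_k\|^2/(4L),\ \Delta_{k+1}\|g_k\|\big\}.$$

The first $2NM$ iterations contain at least $M$ complete cycles. For one of them the left-hand side is at most $\Gamma/M$, which proves (36).

(ii) All cluster points are stationary, and $x^*$ is an isolated stationary point. Since the steps tend to zero, the whole sequence converges to $x^*$. Assumption 2.1 thus holds at the first point of every late cycle, with $\omega\to0$, and Lemma 2.3 applies to the unmodified DY method started there.

The cycle follows that method up to a possible truncation. A truncated step from $x_i$ ends on the segment joining $x_i-\eta g_i$ to the DY point. Both endpoints satisfy the decrease (11) and lie in a ball about $x^*$ on which $f$ is strongly convex. Hence every late iteration satisfies (11), and $g_k\to0$ R-linearly.

In a late cycle beginning at $x_k$, the DY points lie in a ball of radius $5\|g_k\|/\mu$. Its iterations $i>k$ therefore satisfy

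$$\eta\beta_i^{\rm DY}\|d_{i-1}\|\le10\|g_k\|/\mu+\eta\|g_i\|.$$

The right-hand side decays geometrically, so it is eventually below $\Delta_i$. Thus all late cycles consist of $2N$ unmodified iterations, during which $F_i$ decreases.

If $N\ge4\sqrt\kappa$, the factor in (20) is at most $(1+1/(2\sqrt\kappa))^{-N/2}$, which gives (37). Applying Corollary 3.4(ii) to each cycle, with $\varepsilon\to\eta L$, gives (38). ∎

The global bound (36) does not involve $\eta$. By (38), with $N=n$, the local convergence factor tends to zero as the stepsize does.

## 5. A numerical example

The mechanism is visible in a calculation small enough to do by hand. Let $f(x)=\frac12x^{\rm T}Ax$, with $A=\operatorname{diag}(1,0.1)$ and $x_1=(1,10)^{\rm T}$. The linear conjugate gradient method terminates after two steps, with stepsizes $20/11\approx1.818$ and $5.5$. Table 1 shows the products $\eta\beta_2$ and $\eta\beta_4$ approaching these two numbers.

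Table 1. Four iterations of the DY method (2)–(4).

| $\eta$ | $\eta\beta_2$ | $\eta\beta_4$ | $\lVert g_5\rVert/\lVert g_1\rVert$ |
|---|---|---|---|
| 1 | 0.736 | 1.272 | 0.225 |
| 0.1 | 1.627 | 5.265 | 0.101 |
| 0.01 | 1.798 | 5.480 | 0.0097 |

Corollary 3.4(ii) also applies to the five-dimensional Hilbert matrix problem in [3], where the successful runs took between 88 and 17466 iterations. In exact arithmetic, the DY method meets the same stopping test within ten iterations for every sufficiently small $\eta$. This is a consequence of the theory, and we have not tested it in floating point arithmetic.

## 6. Discussion

Near a nondegenerate minimizer, the DY formula supplies its own line search. Two iterations with a small constant stepsize play the role of one linear conjugate gradient step, and the bounds do not deteriorate when the stepsize is chosen smaller than necessary.

One may also restart every $2n$ iterations and use small stepsizes that are constant within each cycle and tend to zero. Corollary 3.4(ii) then gives local $2n$-step superlinear convergence, even if the stepsizes are summable. This may be compared with the condition $\sum_k\alpha_k=\infty$ used for the PRP method in [3], and with Cohen's $n$-step quadratic convergence [2], which relies on line searches.

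The results have three limitations. First, the fast rates are local for nonquadratic functions. We claim no global acceleration on convex functions; see [9] for an obstruction when the parameters in (2) are chosen in advance. Second, the admissible stepsizes in Theorems 2.4 and 3.1 depend on $N$, and we have not optimized the powers in (23). For a fixed $\eta$ without restarts, Theorem 2.5 gives linear convergence, but we have not determined the asymptotic factor. Third, each short step measures curvature through a gradient difference proportional to $\eta$. Rounding or sampling errors will therefore limit how small $\eta$ can usefully be, and the question in [3] about stochastic approximation is not settled here.

## References

[1] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[2] A.I. Cohen, *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal. 9 (1972), pp. 248–259.

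[3] Y.H. Dai, *Convergence of conjugate gradient methods with constant stepsizes*, Optim. Methods Softw. 26 (2011), pp. 895–909.

[4] Y.H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. 10 (1999), pp. 177–182.

[5] B. Goujaud, A. Taylor, and A. Dieuleveut, *Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes*, arXiv:2210.06367, 2022.

[6] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl. 113 (1989), pp. 7–63.

[7] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards 49 (1952), pp. 409–436.

[8] S. Karimi and S. Vavasis, *Nonlinear conjugate gradient for smooth convex functions*, arXiv:2111.11613, 2021.

[9] J. Ma and J. Zhang, *A lower bound for the heavy-ball method on smooth convex functions*, arXiv:2609.08656, 2026.

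[10] M.F. Møller, *A scaled conjugate gradient algorithm for fast supervised learning*, Neural Networks 6 (1993), pp. 525–533.

[11] J. Moser, *Various aspects of integrable Hamiltonian systems*, in Dynamical Systems, Progress in Mathematics 8, Birkhäuser, Boston, 1980, pp. 233–289.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] B.T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys. 4 (1964), pp. 1–17.

[14] J. Sun and J. Zhang, *Global convergence of conjugate gradient methods without line search*, Ann. Oper. Res. 103 (2001), pp. 161–173.

[15] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, American Mathematical Society, Providence, 2000.

[16] B. Wang and Q. Ye, *Stochastic gradient descent with nonlinear conjugate gradient-style adaptive momentum*, arXiv:2012.02188, 2020.
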